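# Compact Queue States in Network MIMO Systems: Tight Power–Delay Bounds with Two Logarithms per Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the compact queue state of Cui, Huang and Lau can be compressed. The controller of a network MIMO downlink sees only whether each queue is empty and where it lies relative to $k$ fixed thresholds, but it may use the whole history of these observations. We assume Poisson arrivals, exponential packet sizes, continuous time, infinite buffers, known statistics and a curvature condition on the minimum power function. At mean queue length $D$, we show that the least excess power is
$$\Theta\big(D^{-2}\,\log^{(2k+1)}D\,\log^{(2k+2)}D\big)$$
uniformly in $k\ge0$, where $\log^{(j)}$ is the $j$-fold logarithm, floored at 1. Hence $\frac12\log^*D-O(1)$ thresholds are necessary and sufficient for the full-information order $D^{-2}$. We also find the order of the excess power when the compact state may change at rate at most $F$, for every $F\ge D^{-3/2}$. The lower bound covers all randomized controllers with unlimited memory. It is attained with one timer per user.

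## I. Introduction

In a network MIMO system, the packet queues are stored at the base stations (BSs). Clustering is decided at a base station controller (BSC), and power is allocated at the cluster managers (CMs). Queue-aware control therefore needs queue state information (QSI) away from where it is measured. To save memory and clustering updates, Cui, Huang and Lau [1, Sec. V-D] introduced a *compact queue state*, which keeps only a coarse grid of queue lengths. They did not bound the resulting loss. We ask what any controller can achieve with such coarse QSI.

Earlier work on the power–delay tradeoff falls into two groups. The first assumes exact QSI. Berry and Gallager [2] showed that mean delay $D$ requires excess power $\Omega(D^{-2})$. Neely [3] extended this bound to multiuser downlinks and attained it up to logarithmic factors. Monotone policies are studied in [4].

The second group restricts the form of the policy. Li and Neely [5] keep the power constant over each busy period. For the analogous problem of arrival-rate control, Kim and Randhawa [6] showed that two prices are optimal up to a logarithmic factor. The closest result we know is that of Qu and Varma [7], also for arrival-rate control. In our units, their optimal loss is $\Theta(1/D)$ for a static rate, $\Theta(D^{-2}\log D)$ for two rates separated by a threshold, and $\Theta(D^{-2})$ with exact QSI.

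However, a bound for a restricted form of policy does not limit the value of the information that the policy uses. Three difficulties arise when only the information is restricted.

- **Unlimited memory:** The time since the last threshold crossing is informative, and the controller may exploit it. The queue is then no longer a birth–death chain.
- **Coupling between users:** A user's rate may depend on the histories of all other users through clustering and interference.
- **Rare events on many scales:** The loss is governed by rare passages through successive thresholds. The estimates must be uniform in the number of thresholds.

In this paper, we solve this partially observed problem up to constant factors, under the assumptions of Section II. The busy/idle indicator alone gives excess power $\Theta(D^{-2}\log D\log\log D)$. Each further threshold applies two more logarithms to the factor lost. To our knowledge, neither the upper nor the lower bound was known, even for $k=0$.

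Several ingredients are classical. Controlling a queue with a timer goes back at least to Heyman [8]. Our rate profile is motivated by Breiman's study of square-root boundaries [9]. Bounding relative entropy by a control cost is a standard large-deviations technique [10].

## II. System Models

This section describes the physical layer, the traffic and the information available to the controller.

### A. Physical Layer Model

We use the downlink of [1, Sec. II] with $n$ users. The channel state takes finitely many values and is i.i.d. over slots. An *action* $a$ consists of a clustering pattern and a map from channel states to powers in $[0,p_{\max}]^n$. It determines a vector $r(a)$ of channel-averaged packet service rates. It also determines a weighted power $w(a)=\sum_b\gamma_b\mathbb E[P_b]$, where $P_b$ is the transmit power of BS $b$ and the weights $\gamma_b>0$ are fixed.

Allowing time sharing and padding, the least power that supports a rate vector $\boldsymbol\mu\ge0$ is
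$$\mathcal P(\boldsymbol\mu)=\min\{\mathbb E\,w(a):\ a\text{ random},\ \mathbb E\,r(a)\ge\boldsymbol\mu\}.$$
This function is convex and bounded on its compact domain $\mathcal M$. Lowering coordinates toward zero keeps a vector in $\mathcal M$.

### B. Bursty Source Model

We take the small-slot limit of the model in [1, Sec. V-A], with infinite buffers. Queue $Q_i$ starts empty and receives Poisson arrivals of rate $\lambda_i$. Its departures have intensity $\mu_i(t)$, which is zero while the queue is empty. We realize them as the points of a unit planar Poisson process under the graph of $\mu_i$. All these Poisson sources are independent. The power spent at time $t$ is $\mathcal P(\boldsymbol\mu(t))$.

**Assumption 1 (Curvature).** The vector $\boldsymbol\lambda$ is interior to $\mathcal M$. There are a user $i_*$, a vector $\boldsymbol\xi$ and constants $\kappa,\kappa'>0$ such that, for all $\boldsymbol\mu\in\mathcal M$,
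$$\kappa(\mu_{i_*}-\lambda_{i_*})^2\le\mathcal P(\boldsymbol\mu)-\mathcal P(\boldsymbol\lambda)-\boldsymbol\xi\cdot(\boldsymbol\mu-\boldsymbol\lambda)\le\kappa'\|\boldsymbol\mu-\boldsymbol\lambda\|^2 .$$

**Remark 1 (Interpretation of Assumption 1).** By convexity and compactness, the assumption holds if $\mathcal P$ has a positive definite Hessian at an interior point $\boldsymbol\lambda$. For one zero-forcing cluster, $\mathcal P$ is a sum of single-user water-filling costs. The assumption then holds at interior points once finitely many values of each $\lambda_i$ are excluded. It can fail when $\mathcal P(\boldsymbol\lambda)$ is attained by time sharing between actions with different rates.

### C. Compact Queue State and Control Policy

**Definition 1 (Compact Queue State).** Fixed integers $0=x_0<x_1<\dots<x_k$ divide the queue lengths into the *bins*
$$I_0=\{0\},\qquad I_j=\{x_{j-1}+1,\dots,x_j\}\ \ (1\le j\le k),\qquad I_{k+1}=\{x_k+1,\dots\}.$$
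The compact state of a queue is its bin. Each change of bin is a *report*.

**Definition 2 (Policy with $k$ Thresholds).** A policy chooses at most $k$ positive thresholds for each user. It sets $\boldsymbol\mu(t)\in\mathcal M$ as a measurable function of $t$, an independent random seed, and the compact states of all users before time $t$.

**Remark 2 (Relation to [1]).** In [1], the potential functions are interpolated linearly on a grid of spacing $d$. The water level then depends on the queue length $Q$ only through $\lceil Q/d\rceil$, which corresponds to $x_j=jd$. Definition 2 allows any grid and any use of its history. It does not give the controller exact queue lengths or individual arrivals, which [1] also uses for pattern selection and learning. We take infinite buffers so that power cannot be saved by dropping packets.

## III. Problem Formulation

### A. Power–Delay Problem

Write $\langle Y\rangle_t=t^{-1}\mathbb E\int_0^tY(s)\,ds$.

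**Problem 1.** Find the infimum $\Delta_k(D,F)$ of the excess power
$$\limsup_{t\to\infty}\langle\mathcal P(\boldsymbol\mu)\rangle_t-\mathcal P(\boldsymbol\lambda)$$
over policies with $k$ thresholds that satisfy, for every user $i$,
$$\limsup_{t\to\infty}\langle Q_i\rangle_t\le D,\qquad\limsup_{t\to\infty}t^{-1}\mathbb E[\text{number of reports of user }i\text{ by time }t]\le F .$$

By Little's law, the first constraint corresponds to mean delay at most $D/\lambda_i$. Define
$$\lg x=\max\{1,\log x\},\qquad\Phi(x)=x\lg x,\qquad\Lambda_0=D,\qquad\Lambda_{j+1}=\lg\Lambda_j,$$
with $\lg0=1$, and let $\log^*D=\min\{j:\Lambda_j=1\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the network and on $\boldsymbol\lambda$.

**Theorem 1 (Optimal Tradeoff with Compact Queue States).** Under Assumption 1, there are $c,C,D_0>0$ such that, for all $D\ge D_0$, $k\ge0$ and $F\in[D^{-3/2},\infty]$,
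$$c\,\frac{\Phi(J_*)}{D^2}\le\Delta_k(D,F)\le C\,\frac{\Phi(J_*)}{D^2},\qquad J_*=\max\Big\{\Lambda_{2k+1},\ \lg\frac1{DF}\Big\}.$$
In particular, $\Delta_k(D,\infty)=\Theta(\Lambda_{2k+1}\Lambda_{2k+2}/D^2)$. For each fixed $k$ and all large $D$, the upper bound is attained on a uniform grid $x_j=jd$.

The upper bound is proved in Section IV and the lower bound in Section V.

### B. Equivalent Single-Queue Problem

Let $u_i=1-\mu_i/\lambda_i$. We call $u_i^2$ the *effort* of user $i$.

**Lemma 1 (Excess Power and Effort).** Under a feasible policy, $\mathbb EQ_i(t)=O(\sqrt t)$ for every $i$. The excess power lies between
$$\kappa\lambda_{i_*}^2\limsup_t\langle u_{i_*}^2\rangle_t\qquad\text{and}\qquad\kappa'\sum_i\lambda_i^2\limsup_t\langle u_i^2\rangle_t .$$

*Proof:* See Appendix A. ∎

From now on we consider one user and choose the time unit so that its arrival rate is 1. This changes $F$ by a constant factor. The service rate is $1-u$, where $-C\le u\le1$, and $u=1$ while the queue is empty.

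### C. Dynamics Between Two Reports

An *excursion* is a stay in a bin other than $I_0$. It is *rising* if the bin was entered from below and *falling* otherwise. Its *age* is the time since it began.

Condition on the seed, on the Poisson sources of all other users, and on the past up to the start of an excursion. The controller learns nothing more about this user's sources until the excursion ends. Hence $u$ is a deterministic function of the age, which we call a *profile*. By the strong Markov property, the user's future sources are still independent Poisson processes.

It therefore suffices to study the following walk. In a bin of width $g\le\infty$, put $Z=Q-x_j$ after an upward crossing of $x_j$, and $Z=x_j+1-Q$ after a downward crossing. Then $Z(0)=1$. The walk has drift $u(t)$ if rising and $-u(t)$ if falling, and variance rate $2-u(t)$. When convenient, we let it continue after it leaves the bin.

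Let $\zeta$ be the exit time from $\{1,\dots,g\}$. The excursion *traverses* the bin if it exits at $g+1$. Its survival function and expected effort are
$$S(t)=\Pr[\zeta>t],\qquad\mathcal E=\int_0^\infty u(t)^2S(t)\,dt .$$
Write $\Pr_0$ for the law when $u\equiv0$.

**Lemma 2 (Comparison with the Uncontrolled Walk).** For every event $H$ determined by the walk stopped at $\zeta$, and every $\theta>0$,
$$\tfrac12\Pr\nolimits_0[H]-\mathcal E\le\Pr[H]\le2\Pr\nolimits_0[H]+2\mathcal E,\tag{1}$$
$$\theta\Pr[H]\le\mathcal E+e^\theta\Pr\nolimits_0[H].\tag{2}$$
Moreover, $\Pr_0[\text{traversal}]=1/(g+1)$. For $g=\infty$ and $t\ge1$,
$$c/\sqrt t\le\Pr\nolimits_0[\zeta>t,\ Z(t)>5\sqrt t]\le\Pr\nolimits_0[\zeta>t]\le C/\sqrt t.\tag{3}$$
For every $g$ and $t>0$,
$$S(t)\le C(t^{-1/2}+\mathcal E).\tag{4}$$

*Proof:* See Appendix A. ∎

## IV. Low Complexity Timer-Based Solution

In this section, each user's rate depends only on its last report and the time since that report. After an upward crossing, the controller waits and then slows the service, so that the queue moves away from the threshold.

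For a scale $\ell$, put $z=D/\ell$, $\beta=12\sqrt{\log\log z}$ and $G=2D/\beta$. The *escape profile* is
$$u(t)=\begin{cases}0,&t<\ell^2,\\ \beta/\sqrt t,&\ell^2\le t<G^2,\\ -1/D,&t\ge G^2.\end{cases}\tag{5}$$

**Lemma 3 (Escape from a Threshold).** Suppose $z$ exceeds a sufficiently large constant and $\beta\le\ell$. A rising excursion with $g=\infty$ and profile (5) satisfies
$$\Pr[\zeta>G^2,\ Z(G^2)>D]\ge\frac c\ell,\qquad\mathcal E\le\frac{C\Phi(\log z)}\ell,$$
$$\frac{cD^2}\ell\le\mathbb E\zeta<\infty,\qquad\mathbb E\int_0^\zeta Z\,dt\le\frac{CD^3}\ell .$$

*Proof:* See Appendix B. ∎

The algorithm below takes $D$, $k$ and a parameter $V\in[1,D^{2/3}]$ that controls the report rate. It also uses a large constant $A$.

**Algorithm 1 (Timer-Based Control).**

- **Step 1 [Initialization]:** If $\Lambda_{2k}<A$, reduce $k$ to the largest value with $\Lambda_{2k}\ge A$. Put $L_j=\Lambda_{2j}$. Choose integer widths $g_j=x_j-x_{j-1}\ge D/L_j$ with sum at most $D$, for example $g_j=\lceil D/L_j\rceil$. Set
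$$z_0=D/\log D,\qquad z_j=\max\{L_j^3,V\}\ \ (j\ge1),\qquad\ell_j=D/z_j .$$
- **Step 2 [Upward Report]:** After an upward crossing of $x_j$, restart the timer and use (5) with $\ell=\ell_j$.
- **Step 3 [Downward Report]:** After a downward crossing of $x_j$ with $j\ge1$, use $u\equiv1/\ell_j$. If $j=0$, wait for an arrival.
- **Step 4 [Clustering and Power Allocation]:** The BSC and the CMs realize the users' rate vector $\boldsymbol\mu$ at power $\mathcal P(\boldsymbol\mu)$.

Step 4 is feasible for large $D$, because $0\le\boldsymbol\mu\le(1+1/D)\boldsymbol\lambda$.

**Lemma 4 (Performance of Algorithm 1).** For large $D$, uniformly in $k$ and $V$, the mean queue length is at most $CD$ and the report rate is at most $C/(DV)$. The mean effort is at most
$$C\big(\Phi(\Lambda_{2k+1})+\Phi(\lg V)\big)/D^2 .$$

*Proof:* See Appendix C. ∎

*Proof of the upper bound in Theorem 1:* Run Algorithm 1 with $D/C_1$ in place of $D$ and with $V=\max\{1,C_2/(DF)\}$, for large constants $C_1$ and $C_2$. Since $F\ge D^{-3/2}$, this $V$ is admissible for large $D$. Lemmas 4 and 1 give feasibility and the stated bound. For fixed $k\ge1$ and large $D$, we have $L_k\ge\max\{A,2k\}$, so the equal widths $\lfloor D/k\rfloor$ are allowed in Step 1. ∎

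**Remark 3 (Interpretation of the Two Logarithms).** A successful escape with parameter $z$ costs only about $\log z\log\log z$. Meanwhile, Step 3 makes passages to the next lower threshold exponentially rare in a power of $z$. That threshold can thus afford an exponentially larger cost per escape, and hence a doubly exponentially larger parameter.

## V. Lower Bound for Arbitrary Controllers

We first give two limits on a single excursion. The first says that long excursions require effort. The second says that a controller with a small effort budget cannot prevent an unobserved fall through a bin.

**Lemma 5 (Duration of an Excursion).** There is a constant $J_0$ such that every excursion, with any profile, satisfies
$$\mathbb E\min\{\zeta,T\}\le Ce^J\sqrt T+\frac{CT\mathcal E}{J\log J}\qquad\text{for all }J\ge J_0,\ T\ge e^{2J}.$$

*Proof:* See Appendix D. ∎

**Lemma 6 (Falling Through a Bin).** There is $c_0\in(0,1)$ with the following property. Suppose a falling excursion has $g\le X$ and $\mathcal E\le y/X$, where $1\le y\le c_0\sqrt X$. Then it traverses its bin with probability at least $e^{-Cy^2}/g$.

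*Proof:* See Appendix E. ∎

Now fix a feasible policy and consider user $i_*$. We may assume it has exactly $k$ positive thresholds, since the bound for fewer thresholds is stronger. By a diagonal argument, choose horizons $t\to\infty$ along which the following expected averages converge:

- the effort $\varepsilon=\lim\langle u^2\rangle_t$;
- the fraction of time $\pi(x)$ spent at each queue length $x$;
- the rate $a_j$ of downward traversals of each bin $I_j$, $1\le j\le k$.

Upward and downward crossings of $x_j$ alternate, so each kind has rate $\nu_j=\pi(x_j)$. Traversals also alternate, so upward traversals of $I_j$ have rate $a_j$. The report rate is $f=2\sum_{j=0}^k\nu_j$. Put $R=36D^2\varepsilon$.

**Lemma 7 (Effort and Report Rate).**

(a) $R\ge1$.

(b) Either $R\ge c\Lambda_{2k}^{1/28}$ or $f\le4\Lambda_{2k}^{-1/7}/D$.

(c) If $f\le1/(DV)$ with $0<V\le D$, then $R\ge c\,\Phi(\lg V)$.

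*Proof:* See Appendix F. ∎

Part (a) is the known square-root law [2], [7]. Part (b) says that a policy with few thresholds and small effort must report rarely. Part (c) says that rare reports themselves require effort.

*Proof of the lower bound in Theorem 1:* In the first case of (b), $R\ge c\,\Phi(\Lambda_{2k+1})$ follows directly. In the second case, it follows from (c) with $V=\Lambda_{2k}^{1/7}/4$. If $F<\infty$, applying (c) with $V=1/(DF)$ also gives $R\ge c\,\Phi(\lg(1/(DF)))$. Thus $R\ge c\,\Phi(J_*)$, and Lemma 1 completes the proof. ∎

## VI. Discussions

Table I evaluates Theorem 1 without a constraint on the report rate.

**Table I. Optimal excess power, up to constant factors**

| QSI available for each user | $D^2\Delta_k(D,\infty)$ |
|---|---|
| Busy or idle only ($k=0$) | $\log D\cdot\log\log D$ |
| One threshold | $\log^{(3)}D\cdot\log^{(4)}D$ |
| Two thresholds | $\log^{(5)}D\cdot\log^{(6)}D$ |
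| $\lceil\frac12\log^*D\rceil$ thresholds | $1$ |

The first row already shows the value of the timer. A queue served at a constant rate, with mean length at most $D$, is empty with probability at least $1/(D+1)$. By Lemma 1, constant rates therefore have excess power $\Omega(1/D)$. A timer gains almost a factor $D$ from the same observations.

Theorem 1 also limits the number of compact states and the frequency of their changes together. The excess power is $O(D^{-2})$ exactly when $J_*$ is bounded, that is, when
$$k\ge\tfrac12\log^*D-O(1)\qquad\text{and}\qquad F=\Omega(1/D).$$

These results are asymptotic in $D$ for a fixed network, and the constants have not been optimized. They concern fixed thresholds, since an adaptive encoder could reveal the queue exactly with one bit per arrival or departure. We do not address the learning of unknown statistics.

## VII. Summary

We determined the order of the power–delay tradeoff when a network MIMO controller sees only compact queue states, under the birth–death model and Assumption 1. Each threshold applies two logarithms to the loss factor. One timer per user attains this order, and additional memory, randomization or coordination between users cannot improve it.

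## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* The function $\mathbb EQ_i(t)$ is Lipschitz and vanishes at 0. Hence $(\mathbb EQ_i(t))^2\le C\int_0^t\mathbb EQ_i=O(t)$. It follows that $\lambda_i-\langle\mu_i\rangle_t=\mathbb EQ_i(t)/t\to0$. The linear term in Assumption 1 therefore averages to zero, which gives both bounds.

*Lemma 2.* Let $\mu=1-u$. By the likelihood formula for point processes [11], the relative entropy of the stopped walk with respect to $\Pr_0$ is
$$\mathbb E\int_0^\zeta(\mu\log\mu-\mu+1)\,dt\le\mathcal E,$$
where we used $\log\mu\le\mu-1$. Relative entropy dominates the squared Hellinger distance. Thus $(\sqrt{\Pr[H]}-\sqrt{\Pr_0[H]})^2\le\mathcal E$, which gives (1). The entropy inequality $\mathbb EY\le\mathcal E+\log\mathbb E_0e^Y$ [10], with $Y=\theta\mathbf 1_H$, gives (2).

The traversal probability is the gambler's ruin formula. Let $X_t$ be the symmetric walk started at 0. For $g=\infty$ and integers $m\ge1$, the reflection principle gives
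$$\Pr\nolimits_0[\zeta>t,\ Z(t)\ge m]=\Pr[X_t\in\{m-1,m\}].$$
The local central limit theorem yields (3). Finally, (4) follows from (1) and (3), and is trivial for $t<1$. ∎

## Appendix B: Proof of Lemma 3

For large $z$ we have $G\ge2\ell$. By (3), with probability at least $c/\ell$ the walk is alive at time $\ell^2$ and exceeds $5\ell$. Condition on this event. Let $W$ be the centred increment of the walk after time $\ell^2$. Its variance rate is at most 2 until time $G^2$.

By Kolmogorov's inequality, $W$ reaches $-5\ell$ during $[\ell^2,4\ell^2]$ with probability at most $6/25$.

For later times we use Bernstein's maximal inequality: a centred Poisson walk with unit jumps and total variance at most $v$ reaches $-x$ with probability at most $\exp(-x^2/(2v+2x))$. For $i\ge1$, consider the part of $[4^i\ell^2,4^{i+1}\ell^2]$ before $G^2$. Take $v=8\cdot4^i\ell^2$ and $x=\beta2^{i-1}\ell$. Then $x\le4^i\ell^2$, and $x\le\beta(\sqrt t-\ell)$ on this interval. So $W(t)\le-\beta(\sqrt t-\ell)$ occurs there with probability at most
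$$e^{-\beta^2/72}=(\log z)^{-2}.$$
There are at most $\log_2z$ such intervals.

The accumulated drift is $2\beta(\sqrt t-\ell)$. With conditional probability at least $1/2$, we therefore have $Z(t)>\beta(\sqrt t-\ell)$ throughout $[\ell^2,G^2]$. Since $\beta(G-\ell)\ge D$, the first claim follows.

Let $m_p(t)=\mathbb EZ(t\wedge\zeta)^p$. On $[0,G^2]$,
$$m_1'=uS,\qquad m_2'\le2um_1+2S .$$
By (3), $\int_0^{\ell^2}S\le C\ell$, and $S\le C/\ell$ after time $\ell^2$. Also $\int_0^{G^2}u\le4D$. Hence $m_1\le CD/\ell$ and $m_2\le CD^2/\ell$ on $[0,G^2]$.

After time $G^2$, the walk has rates $1$ and $1+1/D$. Apply its generator to $q$ and $q^2$. From height $q$, this gives mean absorption time $Dq$ and mean area
$$\tfrac12Dq^2+\tfrac12(2+1/D)D^2q .$$
It follows that $\mathbb E\zeta<\infty$ and that the total mean area is at most $CD^3/\ell$. The first claim gives $\mathbb E\zeta\ge Dm_1(G^2)\ge cD^2/\ell$. Finally,
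$$\mathcal E\le\frac C\ell\,\beta^2\log\frac{G^2}{\ell^2}+\frac{m_1(G^2)}D\le\frac{C\Phi(\log z)}\ell .\qquad∎$$

## Appendix C: Proof of Lemma 4

If Step 1 reduces $k$, the new value has $\Lambda_{2k+1}<e^A$. It is therefore enough to prove the lemma for the new value. We then have $L_{j-1}=\exp(\exp L_j)$ for $1\le j\le k$. For large $A$ and $D$, Lemma 3 applies at every scale $\ell_j$, and $z_j\ge V$ for all $j$.

A rising excursion in a finite bin is the walk of Lemma 3 stopped earlier, so the same effort bound holds. Since the width is at most $D$, a rising excursion from $x_j$, $j<k$, traverses its bin with probability at least $c/\ell_j$.

A falling excursion from $x_j$, $j\ge1$, has mean duration at most $\ell_j$ and hence effort at most $1/\ell_j$. Put $\rho=(1-1/\ell_j)^{-1}$. Since $g_j/\ell_j\ge L_j^2$, its traversal probability is
$$\frac{\rho-1}{\rho^{g_j+1}-1}\le\frac4{\ell_j}e^{-L_j^2}.$$
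An idle period has mean effort $1\le C\Phi(\log z_0)/\ell_0$.

The successive crossings form a finite irreducible semi-Markov process with finite mean holding times. Let $\nu_j$ be the rate of upward crossings of $x_j$, and put $w_j=D^2\nu_j/\ell_j$. The fraction of time in the top bin is at most 1, so Lemma 3 gives $w_k\le C$.

Upward and downward traversals of $I_j$ have equal rates. For large $A$, this yields
$$w_{j-1}\le Ce^{-L_j^2}w_j\le e^{-3L_j}w_j .$$
Thus $\sum_jw_j\le C$. Since $\Phi(\log L_{j-1})=L_je^{L_j}\le e^{2L_j}$, we also get $\sum_{j<k}w_j\Phi(\log L_j)\le C$.

By the renewal reward theorem, the mean effort is at most
$$\frac C{D^2}\sum_jw_j\Phi(\log z_j)\le\frac C{D^2}\sum_jw_j\big(\Phi(\log L_j)+\Phi(\lg V)\big)\le\frac C{D^2}\big(\Phi(\Lambda_{2k+1})+\Phi(\lg V)\big).$$
The mean queue length is at most $x_k+C\nu_kD^3/\ell_k\le CD$. The report rate is $2\sum_jw_j/(Dz_j)\le C/(DV)$. ∎

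## Appendix D: Proof of Lemma 5

Put $t_0=Te^{-2J}\ge1$ and $T_1=T/J^2$. By (4),
$$\mathbb E\min\{\zeta,T\}\le C\sqrt T+CT\mathcal E/J^2+TS(T_1).$$
If $\int_0^{T_1}u^2\ge\frac1{16}J\log J$, then $S(T_1)\le16\mathcal E/(J\log J)$ and the lemma follows. Assume the opposite inequality. It suffices to show that
$$S(T_1)\le CJ^{-2}(t_0^{-1/2}+\mathcal E).\tag{6}$$

*Position at time $t_0$.* Optional stopping, the Cauchy–Schwarz inequality and (4) give
$$\mathbb E[Z(t_0);\zeta>t_0]\le1+\int_0^{t_0}|u|S\le1+\Big(\mathcal E\int_0^{t_0}S\Big)^{1/2}\le C(1+\mathcal E\sqrt{t_0}).$$
By Markov's inequality, $\Pr[\zeta>t_0,\ Z(t_0)>J^2\sqrt{t_0}]$ obeys the bound in (6). In view of (4) at time $t_0$, it remains to prove one claim: from any height at most $J^2\sqrt{t_0}$ at time $t_0$, the walk survives to $T_1$ with probability at most $CJ^{-2}$.

*Times of small drift.* Let $U(t)=\int_0^t|u|$. Hardy's inequality gives
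$$\int_0^{T_1}\frac{U(t)^2}t\,\frac{dt}t\le4\int_0^{T_1}u^2\le\tfrac14J\log J .$$
Put $K=\frac12\sqrt{\log J}$. In the measure $dt/t$, the subset of $(0,T_1]$ where $U(t)>K\sqrt t$ has size at most $J$. The interval $[J^4t_0,T_1]$ has size $2J-6\log J\ge3J/2$. We can therefore choose greedily $N=\lceil J/(8\log J)\rceil$ times $t_1,\dots,t_N\le T_1$ with
$$t_i\ge J^4t_{i-1},\qquad U(t_i)\le K\sqrt{t_i}.$$

*Survival.* Let $W$ be the centred increment of the walk after $t_0$. The starting height is at most $\sqrt{t_i}$, so survival requires $W(t_i)>-(1+K)\sqrt{t_i}$ for all $i$.

By Chebyshev's inequality, the probability that $W(t_{i-1})>\sqrt{t_i}$ for some $i$ is at most $CNJ^{-4}\le CJ^{-3}$. Outside that event, survival requires
$$W(t_i)-W(t_{i-1})>-(2+K)\sqrt{t_i}\qquad(1\le i\le N).$$
These increments are independent centred differences of Poisson variables. Their variances are at least $t_i/2\ge J^4/2$. By the Berry–Esseen theorem, each condition fails with probability at least
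$$\Pr[\mathcal N(0,1)\le-\sqrt2(2+K)]-CJ^{-2}=J^{-1/4-o(1)}\ge J^{-1/2}$$
for large $J$. All of them hold with probability at most $e^{-N/\sqrt J}\le J^{-2}$. This proves (6). ∎

## Appendix E: Proof of Lemma 6

Put $\ell=c_1X/y$, where $c_1\le1/8$ is a small constant. Then $\mathcal E\le c_1/\ell$. If $g\le\ell$, (1) gives a traversal probability of at least
$$\frac1{2(g+1)}-\frac{c_1}g\ge\frac1{8g},$$
which suffices.

Suppose $g>\ell$. We have $\ell\ge(c_1/c_0)\sqrt g$. Choosing $c_0$ after $c_1$, we may assume that $s:=\ell^2\ge2g$ and that $g$ exceeds any given constant.

Let $H_t$ be the event that the excursion has not ended at 0 by time $t$. This event includes earlier traversals. By Lemma 2, $\Pr_0[H_s]\le C/\ell$ and $\Pr_0[H_{2s}]\ge c/\ell$. For small $c_1$, (1) gives
$$\Pr[H_s]\le C_2/\ell,\qquad\Pr[H_{2s}]\ge c_2/\ell,$$
with constants independent of $c_0$.

Delete each arrival in $(s,2s]$ independently with probability $\eta=2g/s$, and leave the service process unchanged. Call the resulting law $\Pr'$. Each deletion raises $Z$ by one from then on. So if $H_{2s}$ occurs and at least $g$ arrivals are deleted, the modified walk traverses the bin.

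The number of deletions is Poisson with mean $2g$ and is independent of $H_s$. It is below $g$ with probability at most $2/g$. Hence
$$\Pr{}'[\text{traversal}\cap H_s]\ge\Pr[H_{2s}]-\frac2g\Pr[H_s]\ge\frac{c_2}{2\ell}.$$

The density $d\Pr'/d\Pr$ depends only on the arrivals in $(s,2s]$. It is thus independent of $H_s$, and its second moment is $e^{\eta^2s}=e^{4g^2/\ell^2}$. The Cauchy–Schwarz inequality gives
$$\Big(\frac{c_2}{2\ell}\Big)^2\le\Pr[\text{traversal}]\cdot\frac{C_2}\ell\,e^{4g^2/\ell^2}.$$
Since $\ell<g$, $g/\ell\le y/c_1$ and $y\ge1$, the lemma follows. ∎

## Appendix F: Proof of Lemma 7

We apply the excursion lemmas conditionally, as in Section III-C, and sum over the excursions that start by the horizon $t$. In doing so, we replace each profile by zero after time $t$. This changes each traversal count by at most one. It also makes the expected sum of the conditional efforts at most $t\langle u^2\rangle_t$. We then divide by $t$ and pass to the chosen limit.

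*Part (a).* The drift of $(Q-x)^+$ is $\mathbf 1[Q=x]+u\mathbf 1[Q>x]$. It averages to zero by Lemma 1. The Cauchy–Schwarz and Markov inequalities give
$$\pi(x)^2\le\varepsilon\min\{1,D/x\}.\tag{7}$$
Since $\sum_{x\le2D}\pi(x)\ge1/2$, we obtain $\sqrt\varepsilon\ge1/(6D)$.

*Part (b).* Fix $j$ with $\nu_j>0$. Put $X=\max\{D,x_j\}$ and
$$y_i=\max\{1,\ 2X\varepsilon/\nu_i\}\in[1,\infty]\qquad(0\le i\le j).$$
The effort equals 1 while the queue is empty. Hence $\nu_0\le\varepsilon$, and $y_0\ge2X>c_0\sqrt X$.

Suppose $i\ge1$ and $y_i\le c_0\sqrt X$, and let $g=x_i-x_{i-1}$. Falling excursions from $x_i$ have rate $\nu_i$. Those with conditional effort above $y_i/X$ have rate at most $\varepsilon X/y_i\le\nu_i/2$. Applying Lemma 6 to the others gives
$$a_i\ge\frac{\nu_i}{2g}e^{-Cy_i^2},\qquad\text{and hence}\qquad\frac\varepsilon{a_i}\le y_ie^{Cy_i^2}.$$
Applying (2) to the rising excursions from $x_{i-1}$ gives $\theta a_i\le\varepsilon+e^\theta\nu_{i-1}/g$. With $\theta=1+\varepsilon/a_i$, we obtain
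$$\nu_{i-1}\ge ga_ie^{-\theta}\ge\frac{\nu_i}2\exp\big(-1-Cy_i^2-y_ie^{Cy_i^2}\big).$$
Put $v_i=A'y_i^2$, where $A'\ge c_0^{-2}$ is a sufficiently large constant. The last inequality implies
$$v_{i-1}\le\exp(\exp v_i).\tag{8}$$

Let $i$ be the largest index at most $j$ with $y_i>c_0\sqrt X$. Then $v_i\ge X\ge D$. Applying (8) at the indices $i+1,\dots,j$ gives
$$v_j\ge\Lambda_{2(j-i)}\ge\Lambda_{2j}.$$
Write $h_j=\max\{1,1/(D\nu_j)\}$. By (7), $X\le DRh_j^2$, so $y_j\le2R^2h_j^3$. Therefore
$$\Lambda_{2j}\le4A'R^4h_j^6.\tag{9}$$

If $4A'R^4\ge\Lambda_{2k}^{1/7}$, the first alternative in (b) holds. Otherwise (9) gives $h_j>\Lambda_{2j}^{1/7}$. Thus $\nu_j\le\Lambda_{2j}^{-1/7}/D$ for every $j\le k$, the case $\nu_j=0$ being trivial. Here $\Lambda_{2k}>(4A')^7$, so $\Lambda_{2j-2}=\exp(\exp\Lambda_{2j})\ge2^7\Lambda_{2j}$ for $1\le j\le k$. Summing a geometric series gives $f\le4\Lambda_{2k}^{-1/7}/D$.

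*Part (c).* Let $T=MD^2$, where $M$ is a large constant, and fix a time $s$. Condition on the past up to $s$, the seed, the other users' sources and this user's service source. On the event that this user makes no report in $(s,s+T]$, its number of departures in that interval equals a value fixed by the conditioning. Its number of arrivals is an independent Poisson variable of mean $T$, whose point probabilities are at most $C/\sqrt T$. Hence
$$\Pr[\text{no report in }(s,s+T],\ Q(s+T)\le4D]\le\frac{C(4D+1)}{\sqrt T}\le\frac14 .$$

The queue exceeds $4D$ for at most a quarter of the time. So for at least half of the time, the last report is at most $T$ old. The fraction of idle time is $\nu_0\le f$. Summing Lemma 5 over the excursions now gives
$$\frac12\le f+Ce^J\sqrt T\,f+\frac{CT\varepsilon}{J\log J}.$$

Suppose $V$ exceeds a large constant, and take $J=\frac12\log V$. Then $J\ge J_0$ and $e^{2J}=V\le T$. The first two terms on the right total at most $CV^{-1/2}\le1/4$. It follows that $R\ge cJ\log J$, as required. For bounded $V$, the claim follows from part (a). ∎
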